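# How Long Does It Take to Write a Matrix on an Asymmetric Analog Array?

Claude

*Autonomous unpublished manuscript*

## Abstract

An analog crossbar changes all of its weights at once, but only by rank-one updates, and its devices respond differently to upward and downward pulses. This paper asks how much pulse time such an array needs to reach a prescribed matrix when the controller knows the target and has unlimited digital resources. On ideal devices the answer is the factorization norm $\gamma_2$ of the target, up to a constant. We show that asymmetry changes it in two ways. A typical $n\times n$ matrix that uses a constant fraction of the device range takes time $\Theta(n)$ instead of $O(\sqrt n)$. In the worst case the slowdown is exponential, and we find the exponent exactly. Writing sign patterns of margin $\theta$ at amplitude $\rho$ takes time $(q_-(\rho)/q_+(\rho))^{(1+o(1))/(2\theta)}$, where $q_\pm$ are the response factors, while ideal devices need $O(\rho/\theta)$. The lower bounds hold for every pulse sequence, and hence for every training algorithm that keeps its weights in one array.

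## 1 Introduction

Analog in-memory computing (AIMC) stores a weight matrix in the conductances of a crossbar. Its appeal for training rests on the parallel pulse update [2]. One pulse stream is sent along each row and one along each column, and a cell changes when its two streams coincide. An outer product is therefore applied in a time that does not depend on the size of the array.

The response of a cell depends on its state and on the polarity of the pulse. Wu, Gokmen, Rasch and Chen [1] model this by response factors $q_\pm(w)$. Their main example is the asymmetric linear device (ALD), with $q_\pm(w)=1\mp w/\tau$, on which a requested increment $\Delta$ acts as

$$W\ \mapsto\ W+\Delta-\tfrac1\tau|\Delta|\odot W. \tag{1}$$

They prove that the weights stay in $[-\tau,\tau]$. They also show that, without gradient noise, asymmetry costs only a constant factor as long as the weights avoid saturation.

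In that analysis $\Delta$ is arbitrary. On a crossbar it has rank one, while the error term $|\Delta|\odot W$ can have full rank. This paper determines the cost of that mismatch.

### 1.1 Main results

We measure weights in units of $\tau$ and count pulse time, which is proportional to the number of pulse cycles. If cells could be addressed independently, every matrix with entries in $[-\frac12,\frac12]$ could be written on ALDs in constant time. With rank-one addressing and ideal devices, time $O(\sqrt n)$ suffices. This leads to the first question.

> **Q1)** *How long does a typical matrix take when updates are both rank-one and asymmetric?*

Structured targets can be much cheaper on ideal devices, where the cost depends on the factorization norm and not on $n$. So we also ask:

> **Q2)** *If an ideal array writes a target quickly, how slow can an asymmetric array be?*

| Target | Ideal device | ALD |
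|---|---|---|
| Typical $n\times n$ matrix with entries $\pm\rho$ [Theorem 1] | $O(\rho\sqrt n)$ | $\Theta(\rho\sqrt n+\rho^2n)$ |
| Worst sign pattern of margin $\theta$, at amplitude $\rho$ [Theorem 2] | $O(\rho/\theta)$ | $\big(\frac{1+\rho}{1-\rho}\big)^{(1+o(1))/(2\theta)}$ |
| Worst matrix with $\gamma_2\le\gamma$ and small entries [Theorem 3] | $O(\gamma)$ | $e^{\gamma+O(\log\gamma)}$ |

*Table 1: Optimal pulse time. The accuracy requirements are given in the theorems.*

**Our contributions.**

- **C1)** We determine the write time of typical matrices up to constants. At constant amplitude, no parallel scheme beats column-by-column writing by more than a constant factor.
- **C2)** We give an open-loop pulse scheme whose duration depends on the factorization norm of the target and not on the array size.
- **C3)** We prove that its exponent is optimal among all schedules, for a class of devices that includes linear, power and exponential responses. The main tool finds two cells with opposite targets whose entire pulse histories are close.

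### 1.2 Prior art

The theory begun in [1] has been extended to general response functions [3] and to unknown symmetric points [4]. The closest lower bound is in [5], where the error of Residual Learning is shown to grow at least quadratically in the ratio of the largest to the smallest response. These analyses count iterations and do not use the rank of the updates. Our bounds concern pulse time and cover all algorithms. In Theorem 2 the same ratio appears with the unbounded exponent $1/(2\theta)$.

Low-rank decompositions have been used to program crossbars in parallel [6, 7], with evaluation by simulation. Tiki-Taka [8], as implemented in [1], transfers one column at a time to its main array. We know of no earlier lower bound on the time needed to write a known matrix by asymmetric rank-one updates. Related work in communication complexity, and the sources of our techniques, are reviewed in Appendix A.

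## 2 The Physics of Parallel Writing

### 2.1 Writing dynamic on a crossbar

**Pulse schedules.** A cell driven by pulse rates $\lambda^\pm(t)\ge0$ starts at the symmetric point and follows

$$\dot w=\lambda^+q_+(w)-\lambda^-q_-(w),\qquad w(0)=0. \tag{2}$$

This is the pulse update of [1, Appendix B] in the limit of small step size $\Delta w_{\min}$. One unit of time corresponds to $\tau/\Delta w_{\min}$ pulse cycles.

A *schedule* of duration $T$ is a measurable choice of row and column signals $u(t),v(t)\in[-1,1]^n$ for $t\in[0,T]$. It drives cell $(i,j)$ with the rates $\lambda^\pm_{ij}=(u_iv_j)_\pm$, where $a_\pm=\max(\pm a,0)$. Any run of a controller, with or without reads, produces a schedule.

**Remark 1 (Discrete updates).** On the ALD, recursion (1) is a special case. Let $\Delta=huv^\top$ with $h\le\frac12$. For $p=1,2,\dots$, apply the signals $\operatorname{sign}(u)|u|^p$ and $\operatorname{sign}(v)|v|^p$ for time $h^p/p$. This multiplies $\operatorname{sign}(\Delta_{ij})-W_{ij}$ by $\exp(-\sum_p|\Delta_{ij}|^p/p)=1-|\Delta_{ij}|$, exactly as (1) does, in time at most $2h$. Our lower bounds therefore apply to $2\sum_k\|\Delta_k\|_\infty$ for any sequence of such steps.

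**Devices.** Define the asymmetry at weight $w$ by

$$z(w):=\tfrac12\log\big(q_-(w)/q_+(w)\big).$$

**Assumption 1 (Saturating device).** The function $q_+\in C^1[-1,1]$ is nonincreasing and is positive on $[-1,1)$, with $q_+(0)=1$ and $q_+(1)=0$. Moreover $q_-(w)=q_+(-w)$, and $z'\sqrt{q_+q_-}$ is positive and nondecreasing on $[0,1)$.

We write $q_{\max}=q_+(-1)$. The ALD satisfies the assumption with $z=\operatorname{artanh}$. Appendix B gives other examples.

**Ideal baseline.** Let $\gamma_2(A)$ be the minimum of $\max_{i,j}\|x_i\|\|y_j\|$ over all factorizations $A_{ij}=\langle x_i,y_j\rangle$. Grothendieck's inequality with Krivine's constant [9, 10] states that

$$\gamma_2(A)\le\gamma\quad\Longrightarrow\quad A=1.8\,\gamma\,\mathbb E[uv^\top]\ \text{ for some random sign vectors }u,v. \tag{3}$$

An ideal array, with $q_\pm\equiv1$, ends at $\int_0^Tuv^\top dt$. Its optimal write time thus lies between $\gamma_2(A)$ and $1.8\,\gamma_2(A)$.

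### 2.2 Averaging and limited contrast

Both lemmas below hold under Assumption 1. Their proofs are in Appendix C.

**Lemma 1 (Averaging).** *Let a cell be driven by rates in $[0,1]$. Cut $[0,T]$ into windows of length $\ell$, and replace each rate by its window average plus a constant $\nu\ge0$. The final weight changes by at most $2\nu q_{\max}T+C_q(1+T)\ell$, where $C_q$ depends only on the device.*

**Time sharing.** For random signals $(u,v)$, the pair of mean rates $\mathbb E(uv^\top)_\pm$ is a finite convex combination of attainable pairs, by Carathéodory's theorem. By Lemma 1, cycling quickly through them reproduces the effect of these constant mean rates with arbitrarily small error.

**Lemma 2 (Limited contrast).** *Let two cells be driven by bounded rates $\lambda^\pm$ and $\mu^\pm$ with $\lambda^+\le R\mu^+$ and $\mu^-\le R\lambda^-$ at all times. If the first ends at or above $\rho>0$ and the second ends at or below $-\rho$, then $R\ge e^{2z(\rho)}$.*

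On an ideal device, any ratio $R>1$ can separate two cells by any amount, given time. On a saturating device the ratio caps the contrast.

## 3 Performance Limits for Typical Matrices

**Theorem 1 (Typical write time).** *Consider the ALD with $n\ge20$ and $0<\rho\le\frac12$.*

*(a) Every $n\times n$ matrix with entries in $[-\rho,\rho]$ can be written to any accuracy in time $10\rho\sqrt n+30\rho^2n$.*

*(b) For all but a fraction $e^{-n^2/10}$ of the matrices $A\in\{\pm\rho\}^{n\times n}$, every schedule with $\|W(T)-A\|_F\le\frac12\|A\|_F$ has $T\ge c(\rho\sqrt n+\rho^2n)$. Here $c>0$ is absolute.*

The proof is in Appendix D. Part (b) holds because asymmetric devices forget old pulses. Rounding errors do not accumulate, so a long schedule has a short approximate description.

> **Impact on training.** The bound applies to the main array of Analog SGD, Tiki-Taka and mixed-precision training, even for the noiseless objective $\frac12\|W-A\|_F^2$. Once $\rho\gg n^{-1/2}$, the ideal time $\rho\sqrt n$ is squared. At constant $\rho$, the $O(n)$ cost of writing one column at a time cannot be improved.

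## 4 The Exact Exponent in the Worst Case

A pattern $S\in\{+1,-1,*\}^{n\times n}$ has *margin* $\theta$ if there are unit vectors with $S_{ij}\langle x_i,y_j\rangle\ge\theta$ whenever $S_{ij}\ne*$. A schedule writes it *at amplitude* $\rho$ if $S_{ij}W_{ij}(T)\ge\rho$ on those cells. Let $T^*(\theta,\rho)$ be the supremum of the optimal duration over all $n$ and all patterns of margin $\theta$. On ideal devices, (3) gives $T^*\le1.8\rho/\theta$.

**Theorem 2 (Exact exponent).** *Under Assumption 1, for every $\rho\in(0,1)$,*

$$\lim_{\theta\to0}\ \theta\log T^*(\theta,\rho)=z(\rho)=\frac12\log\frac{q_-(\rho)}{q_+(\rho)}.$$

*More precisely, there is a constant $C$, depending only on $\rho$ and the device, such that for $0<\kappa\le\frac1{100}$ and $0<\theta\le\kappa^2$,*

$$\frac{\kappa\rho}{90\,q_{\max}}\exp\Big(\frac{z((1-\kappa)\rho)}{(1+30\kappa)\theta}\Big)\ \le\ T^*(\theta,\rho)\ \le\ \frac{C}{\theta^2}\exp\Big(\frac{z(\rho)}\theta\Big). \tag{4}$$

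On the ALD, the amplitude that can be guaranteed in time $T$ is thus asymptotically $\tanh(\theta\log T)$. On ideal devices it is linear in $T$. The exponential cost persists for fully specified targets that are far from saturation.

**Theorem 3 (Targets inside the range).** *Consider the ALD, $\gamma\ge100$ and $\rho\in(0,1)$. Let $\mathcal A$ be the set of square matrices of any size with $\gamma_2(A)\le\gamma$ and $\|A\|_\infty\le\rho$.*

*(a) For $\epsilon\in(0,1)$, every $A\in\mathcal A$ can be written with entrywise error at most $\rho^3/3+\epsilon$ in time $2(1+\gamma)e^{1+\gamma}\log(1/\epsilon)$.*

*(b) For some $A\in\mathcal A$, entrywise error at most $\epsilon_0:=\rho^2/(101\gamma^3)$ requires time $c\,\epsilon_0e^\gamma$, with $c>0$ absolute.*

*In particular, for $\rho=\gamma^{-4}$ the worst-case time at error $\epsilon_0$ is $e^{\gamma+O(\log\gamma)}$.*

> **The role of asymmetry.** A time-shared ideal schedule stays arbitrarily close to the segment from $0$ to $A$. A symmetric device with hard limits at $\pm1$ therefore writes the targets of Theorems 1 and 3 at the ideal speed. A bounded range alone causes neither slowdown.

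Both theorems are proved in Appendix F from the following two ingredients.

**A schedule with the optimal exponent.** If $\gamma_2(A)\le\gamma$, rescale and pad a factorization so that all $x_i,y_j$ have norm $\sqrt\gamma$. Put $\Gamma=1+\gamma$. Draw a standard Gaussian vector $g$ and an independent uniform sign $\sigma$, and send

$$u_i=e^{-(\langle g,x_i\rangle-\Gamma)^2/2},\qquad v_j=\sigma\,e^{-(\sigma\langle g,y_j\rangle-\Gamma)^2/2}. \tag{5}$$

**Lemma 3 (Pulse rates).** *The mean rates of (5) satisfy*

$$\frac{\lambda^+_{ij}}{\lambda^-_{ij}}=\exp\Big(\frac{2A_{ij}}{1-A_{ij}^2/\Gamma^2}\Big),\qquad \max(\lambda^+_{ij},\lambda^-_{ij})\ge\frac{e^{-\Gamma}}{2\Gamma}.$$

The scheme obtains a large ratio of rates by pulsing each cell rarely. The next lemma shows that this trade-off is unavoidable, even when the rates vary in time.

**Twin cells.** Let $H$ be the binary entropy in nats, and put $\psi(a)=\log2-H(\frac{1+a}2)$. Then $\psi''\ge1$ and $\psi(a)\ge a^2/2$. For a list $x_1,\dots,x_n\in\{\pm1\}^r$ and a nonempty $I\subseteq[n]$, define

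$$m(I)=\frac1{|I|}\sum_{i\in I}x_i,\qquad \Psi(I)=\sum_{l=1}^r\psi(m_l(I)),\qquad D(I)=\log\frac n{|I|}.$$

The list is *balanced* if $\Psi(I)\le D(I)+2$ whenever $|I|\ge\sqrt n$. A *design* is a pair of balanced lists $(x_i)$, $(y_j)$, and its correlation matrix is $K_{ij}=\langle x_i,y_j\rangle/r$. Let $\mathcal C$ be the convex hull of $\{fg^\top:f,g\in[0,1]^n\}$.

**Lemma 4 (Twin cells).** *Fix $0<\kappa\le\frac1{100}$, $0<\theta\le\kappa^2$, $\nu\in(0,1]$ and $N\ge1$. The following holds for all $r\ge r_0(\kappa,\theta,\nu,N)$ and every design with $\log n\ge20\theta r/\kappa$. If $B_1,\dots,B_N\in\mathcal C$ have all entries at least $\nu$, then there are cells $c_+,c_-$ with $K(c_+)\ge\theta$, $K(c_-)\le-\theta$ and*

$$\max_{k\le N}\Big|\log\frac{B_k(c_+)}{B_k(c_-)}\Big|\le2(1+30\kappa)\,\theta\log\frac{e^2}\nu .$$

The proof is in Appendix E. The bound does not depend on $N$, so one pair of cells works for all time windows of a schedule. Lemma 2 then limits the contrast between those two cells.

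## 5 Conclusions and Limitations

Rank-one addressing and asymmetric response are far more costly together than either is alone. They square the write time of typical matrices and exponentiate it in the worst case, with an exponent given by the ratio of the response factors.

The hard instances for Theorems 2 and 3 are very large: $n$ is exponential in $r$, and $r$ is chosen large compared with the time bound itself. These theorems identify the best guarantee that is independent of array size, and they require every specified cell to be correct. We have not shown an exponential slowdown on small arrays or for mean-square error. Theorem 1 has neither restriction, but its constants are not optimized. The model uses a single weight array of identical, noiseless devices, and we report no simulations.

## References

[1] Z. Wu, T. Gokmen, M. J. Rasch, T. Chen. Towards exact gradient-based training on analog in-memory computing. arXiv:2406.12774.

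[2] T. Gokmen, Y. Vlasov. Acceleration of deep neural network training with resistive cross-point devices. arXiv:1603.07341.

[3] Z. Wu, Q. Xiao, T. Gokmen, O. Fagbohungbe, T. Chen. Analog in-memory training on general non-ideal resistive elements: The impact of response functions. arXiv:2502.06309.

[4] Q. Xiao, J. Li, Z. Wu, T. Gokmen, T. Chen. Dynamic symmetric point tracking. arXiv:2602.21321.

[5] Z. Wu, Q. Xiao, T. Gokmen, T. Chen. Optimization under persistent state-dependent bias. arXiv:2607.26032.

[6] SEVDA: Singular value decomposition based parallel write scheme for memristive CNN accelerators. IEEE ISCAS, 2023.

[7] J. Zhao, S. Huang, O. Yousuf, Y. Gao, B. Hoskins, G. Adam. Gradient decomposition methods for training neural networks with non-ideal synaptic devices. Front. Neurosci., 2021.

[8] T. Gokmen, W. Haensch. Algorithm for training neural networks on resistive device arrays. Front. Neurosci., 2020.

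[9] J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. Adv. Math., 1979.

[10] N. Linial, A. Shraibman. Learning complexity vs communication complexity. Combin. Probab. Comput., 2009.

[11] S. Laplante, V. Lerays, J. Roland. Classical and quantum partition bound and detector inefficiency. ICALP, 2012.

[12] I. Kerenidis, S. Laplante, V. Lerays, J. Roland, D. Xiao. Lower bounds on information complexity via zero-communication protocols and applications. arXiv:1204.1505.

[13] A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. arXiv:1009.3460.

[14] P. Papakonstantinou, D. Scheder, H. Song. Overlays and limited memory communication. CCC, 2014.

[15] T. Christiani. A framework for similarity search with space-time tradeoffs using locality-sensitive filtering. SODA, 2017.

[16] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'analyse fonctionnelle, 1981.

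[17] R. Impagliazzo, C. Moore, A. Russell. An entropic proof of Chang's inequality. SIAM J. Discrete Math., 2014.

[18] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probab. Theory Related Fields, 2020.

[19] U. Girish, M. Sinha, A. Tal, K. Wu. Fourier growth of communication protocols for XOR functions. FOCS, 2023.

[20] S. Fusi, L. F. Abbott. Limits on the memory storage capacity of bounded synapses. Nature Neurosci., 2007.

# Supplementary Material

## A Literature Review

**Communication models.** With constant mean rates, an ALD array converges to a ratio of two mixtures of rank-one matrices. This is the expected output of a zero-communication protocol conditioned on not aborting, a model related to those of [11, 12]. Our hard pattern is Gap-Hamming [13]. General schedules are more powerful than constant rates, because later pulses can partly overwrite earlier ones. They are a fractional version of rectangle overlays [14]. Comparing the average pulse rates of the two classes of cells does not control this overwriting, which is why Lemma 4 compares two individual cells.

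**Techniques.** The signals (5) are a smooth variant of Gaussian locality-sensitive filters [15]. Theorem 1(b) combines Maurey's sampling argument [16] with the forgetting of soft-bound synapses [20]. Step 3 of Appendix E adapts the entropic proof of the level-one inequality [17]. Conditioning to remove large covariances at a small entropy cost is an idea from [18], and a related clean-up of rectangles appears in [19]. Apart from standard facts, the only result we use without proof is (3).

## B Verification of Assumption 1

We check mirror-symmetric members of the device families in [1, Appendix C].

**Linear and power devices.** For $q_\pm=(1\mp w)^p$ with $1\le p\le2$, we have $z=p\operatorname{artanh}w$ and $z'\sqrt{q_+q_-}=p(1-w^2)^{p/2-1}$.

**Exponential devices.** For $q_\pm\propto1-e^{-b(1\mp w)}$ with $b>0$, the function $z'\sqrt{q_+q_-}$ is a positive multiple of $(\cosh bw-e^{-b})/\sqrt{\cosh b-\cosh bw}$.

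Both expressions are positive and nondecreasing on $[0,1)$. The other conditions are immediate.

## C Proof of the Writing Properties

### C.1 Proof of Lemma 1: Averaging

Let $w$ be driven by the original rates $\lambda^\pm$, and $w'$ by the new rates $\mu^\pm$. Put

$$\zeta(t)=\int_0^t\big[(\lambda^+-\mu^+)q_+(w)-(\lambda^--\mu^-)q_-(w)\big].$$

The added constant contributes at most $\nu q_{\max}T$ to $|\zeta|$. The rest of $\lambda^\pm-\mu^\pm$ has mean zero on each window, and $q_\pm(w(t))$ is Lipschitz in $t$. So each complete window contributes $O(\ell^2)$, and an incomplete one contributes $O(\ell)$.

Suppose $w(T)>w'(T)$, and let $t_0$ be the last time the two agree. The function $\mu^+q_+-\mu^-q_-$ is nonincreasing in the weight, so $\dot w-\dot w'\le\dot\zeta$ after $t_0$. Hence $w(T)-w'(T)\le2\sup|\zeta|$. The other case is symmetric. ∎

### C.2 Proof of Lemma 2: Limited contrast

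The weights $w,w'$ stay in $(-1,1)$, since $q_\pm$ are Lipschitz and vanish at $\pm1$. Use the coordinate $\alpha(w)=\int_0^w(q_+q_-)^{-1/2}$. By (2), the gap $\delta=\alpha(w)-\alpha(w')$ satisfies

$$\dot\delta=\big[\lambda^+e^{-z(w)}-\mu^+e^{-z(w')}\big]+\big[\mu^-e^{z(w')}-\lambda^-e^{z(w)}\big].$$

Both brackets are nonpositive whenever $z(w)-z(w')\ge\log R$.

Suppose $\log R<2z(\rho)$, and choose $\rho'\in(0,\rho)$ with $\log R\le2z(\rho')$. The derivative $dz/d\alpha=z'\sqrt{q_+q_-}$ is positive, even, and nondecreasing in $|\alpha|$. Among $\alpha$-intervals of a given length, the centered one therefore has the smallest increment of $z$. Consequently $\delta\ge2\alpha(\rho')$ implies $z(w)-z(w')\ge2z(\rho')$, and so $\dot\delta\le0$. Since $\delta(0)=0$, we get $\delta(T)\le2\alpha(\rho')<2\alpha(\rho)$, a contradiction. ∎

### C.3 Proof of Lemma 3: Pulse rates

For $X\sim\mathcal N(0,\Sigma)$ and a fixed vector $b$,

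$$\mathbb E\,e^{-\|X-b\|^2/2}=\det(\mathrm{Id}+\Sigma)^{-1/2}\exp\big(-\tfrac12b^\top(\mathrm{Id}+\Sigma)^{-1}b\big).$$

Condition on $\sigma$, and take $X=(\langle g,x_i\rangle,\sigma\langle g,y_j\rangle)$ and $b=(\Gamma,\Gamma)$. This gives $\lambda^\pm_{ij}=\frac12P(\pm A_{ij})$, where

$$P(a)=(\Gamma^2-a^2)^{-1/2}\exp\big(-\Gamma^2/(\Gamma+a)\big).$$

The formula for the ratio follows, and $P(|a|)\ge P(0)=e^{-\Gamma}/\Gamma$. ∎

## D Proof of Theorem 1: Typical Write Time

**Upper bound.** Let $k=\min\{n,\lfloor1/(4\rho^2)\rfloor\}$. Split $A$ into at most $2n/k$ strips of at most $k$ columns. Each strip has $\gamma_2\le\rho\sqrt k$. By (3) it equals $a\,\mathbb E[uv^\top]$ for sign vectors $u,v$, where $a=1.8\rho\sqrt k\le0.9$.

Time-share these signals, with $v=0$ outside the strip. The mean dynamic on the strip is $\dot W=A/a-W$. It reaches $A$ at time $-\log(1-a)\le2.6a$. The total time is at most $10\rho n/\sqrt k$, and $k\ge\min\{n,1/(8\rho^2)\}$ gives (a).

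**Lower bound.** Let $M=\lfloor n/20\rfloor\ge n/40$. Define $T$ by $T\mu=\rho^2M/128$, where $\mu=\min(1,T)$. Then $T\ge c(\rho\sqrt n+\rho^2n)$. The number $h=T/M$ satisfies $h\le1$ and $h\mu=\rho^2/128$. Shorter schedules can be padded with idle time, so it suffices to rule out duration $T$.

Cut a schedule into $M$ windows of length $h$. Independently in each window, pick a uniform time. Round each coordinate $u_i$ at that time to $\operatorname{sign}(u_i)$ with probability $|u_i|$, and to $0$ otherwise. Round $v$ independently in the same way. For a fixed cell, let $\pi_k\in\{0,\pm1\}$ be the product of its rounded signals in window $k$, and define

$$\hat w_k=(1-h|\pi_k|)\hat w_{k-1}+h\pi_k,\qquad\hat w_0=0.$$

These numbers lie in $[-1,1]$. The final matrix $\hat W$ belongs to a set of at most $9^{nM}$ matrices that does not depend on the schedule.

Let $a_k$ and $b_k$ be the integrals of $|u_iv_j|$ and $u_iv_j$ over window $k$. Then $\mathbb E\hat w_k=(1-a_k)\mathbb E\hat w_{k-1}+b_k$. The true weight moves by at most $2h$ in a window, so it obeys the same recursion up to an error $2ha_k$. Independence also gives

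$$\operatorname{Var}\hat w_k\le(1-a_k)\operatorname{Var}\hat w_{k-1}+4ha_k.$$

Since $1-\prod_k(1-a_k)\le\mu$, the final bias is at most $2h\mu$ and the final variance is at most $4h\mu$. The mean-square error per cell is at most $8h\mu=\rho^2/16$. Some outcome therefore has $\|W(T)-\hat W\|_F\le\rho n/4$.

If $\|W(T)-A\|_F\le\rho n/2$, then $\|A-\hat W\|_F\le3\rho n/4$. This forces $\hat W\ne0$ and $\langle A,\hat W\rangle\ge\frac{\sqrt7}4\rho n\|\hat W\|_F$. For fixed $\hat W$ and uniform $A$, Hoeffding's inequality bounds the probability of this event by $e^{-7n^2/32}$. Finally, $9^{nM}e^{-7n^2/32}\le e^{-n^2/10}$. ∎

## E Proof of Lemma 4: Twin Cells

Asymptotic notation refers to $r\to\infty$. It is uniform over designs and matrices, with constants depending only on $\kappa,\theta,\nu,N$. Note that $n^{-1/4}$ is exponentially small in $r$.

Put $\Lambda=\log(e^2/\nu)$ and $d=(1+30\kappa)\theta\Lambda$, and suppose the lemma fails. We build a smooth function $V$ of the $B_k$ that separates the two classes of cells. We then choose a rectangle on which one correlation of $V$ obeys two incompatible bounds.

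### E.1 Step 1: A separating function

Let $\xi(c)=(\log B_k(c))_{k\le N}$ and $\mathcal S_\pm=\{\xi(c):\pm K(c)\ge\theta\}$. These sets are at $\ell_\infty$-distance more than $2d$, where the distance to an empty set is infinite.

Convolve $\min\{\operatorname{dist}_\infty(\cdot,\mathcal S_-),2d\}-d$ with a fixed smooth probability density supported in $[-\kappa d,\kappa d]^N$. The result $\Phi$ has $\|\nabla\Phi\|_1\le1$ and second derivatives of size $O(1)$. The matrix $V(c)=\Phi(\xi(c))$ satisfies

$$|V|\le d,\qquad \pm V\ge(1-\kappa)d\ \text{ wherever }\pm K\ge\theta.$$

Negating $\Phi$ and all $y_j$ preserves these properties. So we may assume that the mean of $V$ over all cells is at most $0$.

Let $\beta=(1-3\kappa)d/\theta$. Let $\phi(a)$ be $\beta$ times the projection of $a$ onto $[-3\theta,(1+\kappa)\theta]$, and put $G=\phi(K)-V$. Then

$$|G|\le4d,\qquad G\le-\kappa d\ \text{ wherever }K\notin(-2\theta,\theta). \tag{6}$$

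Write $\bar G(I,J)$ for the mean of $G$ on $I\times J$. For fixed $j$, the set $I=\{i:K_{ij}\ge r^{-1/4}\}$, if nonempty, has $\Psi(I)\ge\|m(I)\|^2/2\ge\sqrt r/2$. By balance, its density is $o(1)$. The same holds for $K_{ij}\le-r^{-1/4}$. Thus $\phi(K)$ has mean $o(1)$, and $\bar G([n],[n])\ge-o(1)$.

### E.2 Step 2: An extremal rectangle

Write each $B_k$ as a finite convex combination $\sum_ec_{ke}f_{ke}g_{ke}^\top$. Define $U_i=(\sqrt{c_{ke}}f_{ke}(i))_{k,e}$ and $U'_j=(\sqrt{c_{ke}}g_{ke}(j))_{k,e}$. Their $k$-th blocks have norm at most one, and $B_k(i,j)=\langle U_i^k,U_j'^k\rangle$.

With $s=r^{3/4}$, define the penalty

$$\mathcal P(I)=(1+\kappa)D(I)-\min\{\Psi(I),D(I)+2\}-\frac s2\Big\|\frac1{|I|}\sum_{i\in I}U_i\Big\|^2,$$

and define $\mathcal P'(J)$ in the same way for columns. Choose nonempty $I,J$ that maximize

$$\bar G(I,J)-\frac\beta r\big(\mathcal P(I)+\mathcal P'(J)\big). \tag{7}$$

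We have $\mathcal P([n])\le0$ and $\mathcal P(I)\ge\kappa D(I)-o(r)$, and likewise for $\mathcal P'$. Comparison with the whole array gives $\bar G(I,J)\ge\frac{\kappa\beta}r(D(I)+D(J))-o(1)$. By (6),

$$\bar G(I,J)\ge-o(1),\qquad D(I)+D(J)\le5\theta r/\kappa\le\tfrac14\log n. \tag{8}$$

In particular, $|I|,|J|\ge n^{3/4}$.

From now on, $\mathbb E$ refers to independent uniform $i\in I$ and $j\in J$, and a tilde denotes centering. Put

$$m=\mathbb Ex,\qquad m'=\mathbb Ey,\qquad Z=\langle\tilde x,\tilde y\rangle.$$

Balance, (8) and $\theta\le\kappa^2$ give

$$\|m\|^2+\|m'\|^2\le10\kappa r+8. \tag{9}$$

### E.3 Step 3: Concentration from maximality

Call $Q\subseteq I$ *regular* if $p=|Q|/|I|$ lies in $[n^{-1/4},1-n^{-1/4}]$. Then $Q$ and $I\setminus Q$ have at least $\sqrt n$ elements, so the minimum in $\mathcal P$ equals $\Psi$ on both of them and on $I$. For a set function $F$, write

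$$\partial_QF=pF(Q)+(1-p)F(I\setminus Q)-F(I).$$

Since $\partial_Q\bar G(\cdot,J)=0$, maximality in (7) gives $\partial_Q\mathcal P\ge0$. Also $\partial_QD=H(p)$. Put $\chi=(x,\sqrt s\,U)$. Using $\psi''\ge1$, we obtain

$$0\le\partial_Q\mathcal P\le(1+\kappa)H(p)-\frac p2\big\|\mathbb E[\tilde\chi\mid Q]\big\|^2.$$

As $H(p)\le p\log(e/p)$, every regular $Q$ satisfies

$$\|\mathbb E[\mathbf 1_Q\tilde\chi]\|\le\omega(p):=p\sqrt{2(1+\kappa)\log(e/p)}. \tag{10}$$

For irregular $Q$, the left side is at most $n^{-1/4}\max\|\tilde\chi\|=o(1)$, since $\|\tilde\chi\|=O(\sqrt r)$. We draw two consequences, which also hold for columns.

First, $\omega$ is concave on $[0,1]$. Integrating over the level sets of any $f:I\to[0,1]$ gives

$$\|\mathbb E[f\tilde x]\|\le\omega(\mathbb Ef)+o(1). \tag{11}$$

Second, take a unit vector $b$ and $a\ge1$, and let $Q=\{\langle b,\tilde\chi\rangle\ge a\}$. Then $pa\le\|\mathbb E[\mathbf 1_Q\tilde\chi]\|$. This excludes $p>1-n^{-1/4}$, and (10) gives $p\le\max\{e^{1-a^2/4},n^{-1/4}\}$. Together with $\|\tilde\chi\|=O(\sqrt r)$, this yields $\|\langle b,\tilde\chi\rangle\|_{L^4}=O(1)$.

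Apply this bound, with one index held fixed, to $Z$ and to the terms of

$$r\tilde K=\langle\tilde x,y\rangle+\langle m,\tilde y\rangle,\qquad \tilde B_k=\langle\tilde U^k,U'^k\rangle+\langle\mathbb EU^k,\tilde U'^k\rangle.$$

The result is

$$\|Z\|_{L^4}=O(r^{1/2}),\qquad\|\tilde K\|_{L^4}=O(r^{-1/2}),\qquad\|\tilde B_k\|_{L^4}=O(s^{-1/2}). \tag{12}$$

### E.4 Step 4: Upper bound on $\mathbb E[VZ]$

Let $f,g$ take values in $[0,1]$, with means $p,p'$. By (11) and the AM–GM inequality,

$$|\mathbb E[f(i)g(j)Z]|\le\omega(p)\omega(p')+o(1)\le(1+\kappa)\,pp'\log\frac{e^2}{pp'}+o(1).$$

The function $a\log(e^2/a)$ is concave, and $\mathbb EB_k\ge\nu$. Averaging over the convex combination that defines $B_k$ gives

$$|\mathbb E[B_kZ]|\le(1+\kappa)\Lambda\,\mathbb EB_k+o(1).$$

Now expand $V=\Phi(\log B_1,\dots,\log B_N)$ around the point $(\mathbb EB_k)_k\in[\nu,1]^N$:

$$V=\text{const}+\sum_k\eta_k\frac{\tilde B_k}{\mathbb EB_k}+O\Big(\sum_k\tilde B_k^2\Big),\qquad\sum_k|\eta_k|\le1.$$

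We have $\mathbb EZ=0$. By (12), the remainder contributes $O(\sqrt r/s)=o(1)$ to $\mathbb E[VZ]$. Hence

$$\mathbb E[VZ]\le(1+\kappa)\Lambda+o(1). \tag{13}$$

### E.5 Step 5: Lower bound on $\mathbb E[VZ]$

**Splitting on one coordinate.** Let $\Sigma,\Sigma'$ be the covariance matrices of $x,y$. Suppose $Q=\{i\in I:x_{i,l}=1\}$ is regular. Coordinate $l$ contributes exactly $\log2-\psi(m_l)=H(p)$ to $\partial_Q\Psi$. Each other coordinate $l'$ contributes at least $\frac12\operatorname{Var}(\mathbb E[x_{l'}\mid x_l])\ge\frac12\Sigma_{ll'}^2$. The term in $U$ can only lower $\partial_Q\mathcal P$. Therefore

$$0\le\partial_Q\mathcal P\le\kappa\log2-\frac12\sum_{l'\ne l}\Sigma_{ll'}^2. \tag{14}$$

So $\sum_{l'\ne l}\Sigma_{ll'}^2\le2\kappa$. If $Q$ is irregular, then $\mathbb E|\tilde x_l|\le4n^{-1/4}$, and the same bound holds for large $r$. The argument also applies to $\Sigma'$. By Cauchy–Schwarz and (9),

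$$\mathbb E[KZ]=\frac{\operatorname{tr}(\Sigma\Sigma')}r\ge\frac1r\sum_l(1-m_l^2)(1-m_l'^2)-2\kappa\ge1-12\kappa-o(1). \tag{15}$$

**Splitting rows and columns together.** Suppose coordinate $l$ splits both $I$ and $J$ regularly. The function $1+\tilde x_l\tilde y_l/4$ is a probability density on $I\times J$. It has uniform marginals and is constant on each of the four resulting subrectangles.

Average (7) over these subrectangles, using the probabilities given by this density. Maximality and (14) yield

$$\tfrac14\mathbb E[G\tilde x_l\tilde y_l]\le\frac\beta r\cdot2\kappa\log2.$$

If either split is irregular, then $|\mathbb E[G\tilde x_l\tilde y_l]|=O(n^{-1/4})$. Summing over $l$ gives

$$\mathbb E[GZ]\le6\kappa\beta+o(1). \tag{16}$$

**Removing the projection.** For large $r$, the mean $\mathbb EK$ lies in $[-\frac52\theta,(1+\frac\kappa2)\theta]$. Otherwise (6) and (12) would give $\mathbb EG\le-\kappa d+o(1)$, contrary to (8). So $\mathbb EK$ lies in the linear part of $\phi$, at distance at least $\kappa\theta/2$ from its ends. It follows that $|\phi(K)-\beta K|=O(\tilde K^2)$. By (12),

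$$\mathbb E[\phi(K)Z]=\beta\,\mathbb E[KZ]+o(1).$$

Since $V=\phi(K)-G$, inequalities (15) and (16) give

$$\mathbb E[VZ]\ge(1-18\kappa)\beta-o(1)\ge(1-21\kappa)(1+30\kappa)\Lambda-o(1)\ge(1+2\kappa)\Lambda-o(1).$$

The last step uses $\kappa\le1/100$. This contradicts (13) for large $r$. ∎

## F Proof of the Worst-Case Bounds

### F.1 Designs are hard to write

**Lemma 5 (Balanced lists).** *The list of all points of $\{\pm1\}^r$ is balanced. For fixed $c>0$ and $n\ge e^{cr}$, a list of $n$ independent uniform points is balanced with probability $1-o(1)$.*

*Proof.* For the full cube, subadditivity of entropy for a uniform point of $I$ gives $\Psi(I)\le D(I)$.

For a random list, fix $I$ of size $k$. The mean $m(I)$ has at most $(k+1)^r$ possible values. By the Chernoff bound, a value $m$ has probability at most $\exp(-k\sum_l\psi(m_l))$. Thus $\Psi(I)>D(I)+2$ has probability at most $(k+1)^r(k/n)^ke^{-2k}$. There are at most $(en/k)^k$ sets of size $k$, and $\sum_{k\ge\sqrt n}(k+1)^re^{-k}=o(1)$. ∎

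**Lemma 6 (Lower bound for designs).** *Fix $\kappa,\theta,\rho$ as in Theorem 2, and let $T_0$ be the left side of (4). For all large $r$ and every design with $\log n\ge20\theta r/\kappa$, no schedule of duration at most $T_0$ achieves $\pm W_{ij}\ge\rho$ on all cells with $\pm K_{ij}\ge\theta$.*

*Proof.* Suppose a schedule does, and pad it to duration $T_0$. Some cell has $K\ge\theta$, by Lemma 4 applied to a constant matrix. Weights move at speed at most $q_{\max}$, so $q_{\max}T_0\ge\rho$. Hence $\nu:=\kappa\rho/(4q_{\max}T_0)\le1$.

Cut $[0,T_0]$ into equal windows whose length $\ell$ satisfies $C_q(1+T_0)\ell\le\kappa\rho/2$. Their number does not depend on $r$. Replace all rates by their window averages plus $\nu$. By Lemma 1, the new rates achieve amplitude $(1-\kappa)\rho$.

We have $(uv^\top)_+=u_+v_+^\top+u_-v_-^\top$ and $(uv^\top)_-=u_+v_-^\top+u_-v_+^\top$. So each new rate matrix, divided by $3$, lies in $\mathcal C$ and has entries at least $\nu/3$. Apply Lemma 4 to all of these matrices. It gives two cells with opposite targets whose new rates are always within a factor $R$ of each other, where

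$$\log R=2(1+30\kappa)\theta\log\frac{12e^2q_{\max}T_0}{\kappa\rho}<2z((1-\kappa)\rho).$$

The strict inequality holds because $12e^2<90$. This contradicts Lemma 2. ∎

### F.2 Proof of Theorem 2

**Lower bound.** Take both lists to be the full cube, so that $\log n=r\log2\ge20\theta r/\kappa$. Let $S_{ij}=\pm1$ where $\pm K_{ij}\ge\theta$, and $S_{ij}=*$ elsewhere. The unit vectors $x_i/\sqrt r$ and $y_j/\sqrt r$ show that $S$ has margin $\theta$. Lemmas 5 and 6 give the left side of (4).

**Upper bound.** Given a pattern of margin $\theta$, put $\gamma=z(\rho)/\theta+1$. Scale its unit vectors by $\sqrt\gamma$ and use (5). A cell with $S_{ij}=1$ has $A_{ij}\ge z(\rho)+\theta$. By Lemma 3, as long as $w\le\rho$, its mean dynamic satisfies

$$\dot w=\lambda^+q_+(w)\Big(1-\frac{\lambda^-}{\lambda^+}e^{2z(w)}\Big)\ge\frac{e^{-\Gamma}}{2\Gamma}\,q_+(\rho)\,(1-e^{-2\theta}).$$

The cell is therefore strictly above $\rho$ at time $C\theta^{-2}e^{z(\rho)/\theta}$. Negative cells are symmetric, and time sharing gives the right side of (4). Taking $\kappa=\sqrt\theta$ in (4) proves the limit. ∎

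### F.3 Proof of Theorem 3

**Part (a).** Use (5). On the ALD, constant rates give $w(T)=(1-e^{-(\lambda^++\lambda^-)T})w_\infty$. For a cell with target $a$, Lemma 3 gives

$$w_\infty=\frac{\lambda^+-\lambda^-}{\lambda^++\lambda^-}=\tanh\frac a{1-a^2/\Gamma^2}.$$

For $0\le a\le1$, we have

$$a-a^3/3\le\tanh a\le w_\infty\le\frac a{1-a^2/4}\le a+a^3/3,$$

and negative $a$ is symmetric. At $T=2\Gamma e^\Gamma\log(1/\epsilon)$, Lemma 3 gives $|w(T)-w_\infty|<\epsilon$. Time sharing completes the proof.

**Part (b).** Put $\kappa=1/\gamma$, $\theta=\epsilon_0\le\kappa^2$ and $n=\lceil e^{20\theta\gamma r}\rceil$. Draw both lists at random. By Hoeffding's inequality, $\max|K_{ij}|>\sqrt{101\theta\gamma}$ has probability at most $2n^2e^{-101\theta\gamma r/2}=o(1)$. Together with Lemma 5, this gives for all large $r$ a design for which $A=\gamma K$ satisfies

$$\gamma_2(A)\le\gamma,\qquad\|A\|_\infty\le\gamma\sqrt{101\theta\gamma}=\rho.$$

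A schedule with entrywise error at most $\theta$ achieves amplitude $\rho_0=(1-\kappa)\gamma\theta$ on all cells with $|K_{ij}|\ge\theta$. Apply Lemma 6 at amplitude $\rho_0$, using $q_{\max}=2$ and $z(w)\ge w$. The duration is at least

$$\frac{(1-\kappa)\theta}{180}\exp\Big(\frac{(1-\kappa)^2\gamma}{1+30\kappa}\Big)\ge\frac{\epsilon_0}{200}\,e^{\gamma-32}.$$

Finally, $\rho=\gamma^{-4}$ gives $\rho^3/3\le\epsilon_0/2$. Part (a) with $\epsilon=\epsilon_0/2$ then matches part (b) up to a factor polynomial in $\gamma$. ∎
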